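# A Short Proof that Noisy Linear Threshold Functions are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider PAC learning of a half-space in $n$ dimensions when every label is flipped independently with probability $\eta<1/2$. Blum, Frieze, Kannan and Vempala showed that this takes polynomial time, however close the examples lie to the target hyperplane. Their proof and its successors repair the geometry of the data by removing outliers, by computing a Forster transform, or by alternating Perceptron phases with rescaling phases.

We give a proof that needs none of these steps. The algorithm reads one example at a time and makes one rank-one update, a very small ellipsoid step whose direction is determined by the noisy label. The analysis consists of one inequality for a potential function, followed by Markov's inequality. The hypothesis is a single linear threshold function, the noise rate need not be known, and all arithmetic is exact.

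## 1 Introduction

There are two classical ways to learn a linear threshold function. The Perceptron Algorithm can be made to tolerate random label noise [Byl94], but its running time is polynomial in $1/\sigma$, where the separation parameter $\sigma$ may be exponentially small. The Ellipsoid Algorithm [Kha79] takes time polynomial in $\log(1/\sigma)$, but a single wrong label can make it discard the target. Blum, Frieze, Kannan and Vempala [BFKV98] were the first to obtain noise tolerance and polynomial time together. We give a short proof of their theorem, in the following form.

**Theorem 1** *There is an algorithm with the following guarantee, for every distribution on $b$-bit points of $\mathbf R^n$, every target linear threshold function, and every unknown noise rate $\eta<1/2$. Given $n,b,\epsilon,\delta$, with probability at least $1-\delta$ it halts in time polynomial in $n$, $b$, $1/\epsilon$, $\log(1/\delta)$ and $1/(1-2\eta)$, and outputs a linear threshold function of error at most $\epsilon$.*

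**Remark:** If an upper bound $\eta_0<1/2$ on $\eta$ is supplied, the time bound (with $\eta_0$ in place of $\eta$) holds with certainty. As in [BFKV98], there is also a Statistical Query version. It is given in the Appendix and is not needed for Theorem 1.

The proof in [BFKV98] combines an Outlier Removal Lemma, a modified Perceptron Algorithm that classifies part of the distribution, and a recursion on the remainder. Diakonikolas, Gouleakis and Tzamos [DGT19] keep this plan, use a convex loss for the middle step, and handle the more general Massart noise. In [DKT21, DTK23], Forster transforms replace outlier removal. Cohen [Coh97] and Chen, Koehler, Moitra and Yau [CKMY20] obtain a single threshold function from a cutting-plane method, building each cut from a suitably rescaled sample.

The simplest earlier proof we know is through the rescaled Perceptron of Dunagan and Vempala [DV08]. Each of its rounds has a Perceptron phase, a modified Perceptron phase from a random start, and a rescaling. One shows that the separation parameter tends to grow from round to round, and then simulates the phases by statistical queries to handle noise. The proof below has one kind of step and treats the noise directly.

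The main idea is to make the steps of the Ellipsoid Algorithm very small and to let them run backwards. Fix a small $\alpha>0$. If the observed label contradicts the current hypothesis, we take a step of size $\alpha(1-\eta)$. If it agrees, we take a step of size $-\alpha\eta$. On an example that the hypothesis really classifies correctly, these cancel in expectation. On a real mistake, they leave progress of order $\alpha(1-2\eta)$. The fluctuations cost only a multiple of $\alpha^2$, so progress wins when $\alpha$ is inverse-polynomially small. Outliers play no role, because each example is scaled to about unit length in the current metric.

The ingredients have the following sources.

- The form of the update, and its analysis by a quadratic form and a determinant, come from the Ellipsoid Algorithm, the second-order Perceptron [CCG05] and the Online Newton Step [HAK07]. Self-normalized and revocable updates appear in recent work on online inverse optimization [C+26, G+26].
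- Our potential is essentially a relative entropy between Gaussians, as used in confidence-weighted learning [DCP08].
- Subtracting $\eta$ is the noise correction of [Byl94, Kea93], in the form given by the gradient of the loss in [DGT19].
- Newton steps with randomly estimated curvature, analyzed up to a stopping time, are used in bandit optimization [LG23].
- Guessing $\eta$ and testing the results is standard [AL88, Kea93].

What is new, to our knowledge, is the observation that applying the noise correction to the matrix as well as the weight vector proves Theorem 1 directly.

### 1.1 The structure of this paper

Section 2 defines the update and states the one lemma we need. Section 3 gives the algorithm and analyzes it for known $\eta$. Section 4 removes that assumption and raises the confidence to $1-\delta$. The calculation behind the lemma is in Section 5.

### 1.2 Notation, definitions, and preliminaries

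We use the model of [BFKV98]. Let $I_b$ be the set of fractions whose numerator and denominator are less than $2^b$ in absolute value. Examples $x$ are drawn independently from a distribution $D$ on $I_b^n$. The true label $\ell(x)$ is $1$ if a fixed linear function of $x$ exceeds a fixed threshold, and $-1$ otherwise. The learner sees $(x,y)$, where independently $y=-\ell(x)$ with probability $\eta$, and $y=\ell(x)$ otherwise. The error of a hypothesis $h$ is $\Pr_D[h(x)\ne\ell(x)]$.

Put $d=n+1$. Replace each $x$ by the vector $(x,1)$ multiplied by the product of its (positive) denominators. This is a nonzero vector in $\mathbf Z^d$ with entries at most $2^{nb}$ in absolute value, and from now on we call it $x$. For $w\in\mathbf R^d$, let $h_w(x)=1$ if $w\cdot x>0$ and $h_w(x)=-1$ otherwise. This is a linear threshold function of the original point. Write $\mathrm{err}(w)$ for its error.

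We need the usual bound on the separation parameter: there is a unit vector $w^*$ such that, for every example $x$,

$$\ell(x)\,(w^*\cdot x)\ \ge\ \sigma|x|,\qquad\text{where }\sigma=2^{-2bd^2}. \tag{1}$$

Indeed, since $I_b^n$ is finite, raising the threshold slightly makes the separation strict. So the system $\ell(x)(u\cdot x)\ge1$, taken over all possible examples, has a solution $u$. The examples span $\mathbf R^d$, so we may take $u$ to be a vertex. By Cramer's rule its entries are at most $d!\,2^{nbd}$ in absolute value. Hence $|u||x|\le d\cdot d!\,2^{nb(d+1)}\le1/\sigma$, and $w^*=u/|u|$ satisfies (1).

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2 The Potential Lemma

The algorithm maintains a vector $w$ and a positive definite matrix $A$. We measure its progress by

$$\Phi(w,A)=(w^*-w)^\top A\,(w^*-w)+\operatorname{tr}(\sigma^2A)-\ln\det(\sigma^2A).$$

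(This is $d$ plus twice the relative entropy of $\mathcal N(w^*,\sigma^2I)$ with respect to $\mathcal N(w,A^{-1})$, though we will not use that fact.) The last two terms equal $\sum(\lambda-\ln\lambda)$, summed over the eigenvalues $\lambda$ of $\sigma^2A$. Therefore

$$\Phi(w,A)\ \ge\ (w^*-w)^\top A\,(w^*-w)\ \ge\ 0. \tag{2}$$

Fix $R=\lceil4\sqrt{bd^3}\,\rceil$, so that

$$\Phi(0,I)=1+d\sigma^2+2d\ln(1/\sigma)\ \le\ R^2/4. \tag{3}$$

Given an example $x$, put

$$z=-2^k\,h_w(x)\,x,\qquad\text{where $k$ is the integer for which }\tfrac14<z^\top A^{-1}z\le1.$$

For a number $s$ of either sign with $|s|\le1/2$, a *step of size $s$ on $x$* replaces $(w,A)$ by $(w',A')$, where

$$A'=A+s\,zz^\top,\qquad w'=w+sR\,(A')^{-1}z. \tag{4}$$

By the Cauchy–Schwarz inequality, every vector $u$ satisfies

$$(u\cdot z)^2\le(u^\top Au)(z^\top A^{-1}z)\le u^\top Au. \tag{5}$$

So $A/2\preceq A'\preceq2A$, and in particular $A'$ is positive definite.

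**Lemma 1 (Potential Lemma)** *Suppose $\Phi(w,A)\le R^2$. For each example $x$ there is a number $G(x)$, not depending on $s$, such that:*

*(i) a step of size $s$ on $x$ gives $\Phi(w',A')\le\Phi(w,A)+s\,G(x)+3R^2s^2$, and*

*(ii) if $h_w(x)\ne\ell(x)$, then $G(x)\le-1/4$.*

The proof is in Section 5. We need no bound on $G(x)$ for correctly classified examples, because on those $s$ will have mean zero.

## 3 The Small-Step Algorithm

The algorithm takes a rational step size $\alpha\in(0,1/2]$ and a rational guess $\hat\eta\in[0,1/2]$ for the noise rate.

**The Small-Step Algorithm**

1. Start with $w=0$ and $A=I$.
2. Repeat $N=\lceil1/\alpha^2\rceil$ times: draw a fresh noisy example $(x,y)$ and take a step on $x$ of size
$$s=\alpha\,\big(\mathbf 1[y\ne h_w(x)]-\hat\eta\big).$$
3. Return the list $w_0,\dots,w_N$ of all vectors visited.

**Theorem 2** *If $\hat\eta=\eta$ and $\alpha\le(1-2\eta)\epsilon/(16R^2)$, then with probability at least $3/4$ some vector in the list has error at most $\epsilon$.*

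**Proof.** Let $\Phi_t$ be the potential after $t$ steps, and condition on those steps. Given the next example $x$, the event $y\ne h_{w_t}(x)$ has probability $\eta$ if $w_t$ classifies $x$ correctly, and $1-\eta$ if it does not. So $s$ has mean $0$ in the first case and $\alpha(1-2\eta)$ in the second. Also $|s|\le\alpha$. If $\Phi_t\le R^2$ and $\mathrm{err}(w_t)>\epsilon$, Lemma 1 therefore gives

$$\mathbf E[\Phi_{t+1}-\Phi_t\mid\text{first $t$ steps}]\ \le\ -\tfrac14\alpha(1-2\eta)\epsilon+3R^2\alpha^2\ \le\ -R^2\alpha^2. \tag{6}$$

Put $Z_t=\Phi_t+tR^2\alpha^2\ge0$, and let $\tau$ be the first time at which $\mathrm{err}(w_t)\le\epsilon$ or $Z_t\ge R^2$. Since $Z_N\ge R^2$, we have $\tau\le N$. By (6), each increment $Z_{t+1}-Z_t$ with $t<\tau$ has conditional mean at most zero. Summing and using (3), we get $\mathbf E[Z_\tau]\le Z_0\le R^2/4$. By Markov's inequality, $Z_\tau<R^2$ with probability at least $3/4$, and in that case $\mathrm{err}(w_\tau)\le\epsilon$. □

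The algorithm runs in exact rational arithmetic, in time polynomial in $n$, $b$, $N$ and the lengths of $\alpha$ and $\hat\eta$. To see this, note that $2^{-N}I\preceq A_t\preceq2^NI$ throughout, so every exponent $k$ has absolute value $O(N+nb)$. Thus the $z_j$ have polynomial length, and hence so do the matrices $A_t=I+\sum_{j\le t}s_jz_jz_j^\top$ and their inverses. Finally, $w_t=R\sum_{j\le t}s_jA_j^{-1}z_j$ is a sum of at most $N$ vectors of polynomial length.

## 4 Learning with an Unknown Noise Rate

Write $\rho=1-2\eta$. We compare hypotheses through their correlation with the noisy labels,

$$c(w)=\mathbf E[y\,h_w(x)]=\rho\,(1-2\,\mathrm{err}(w)).$$

**Proof of Theorem 1.** We may assume that $1/\epsilon$ is an integer and is at least $5$, and it suffices to reach error $2\epsilon$. Perform the following stage for $\gamma=\frac12,\frac14,\frac18,\dots$ in turn.

1. Set $\alpha=\gamma\epsilon/(16R^2)$ and $N=\lceil 1/\alpha^2\rceil$. For each multiple $\hat\eta$ of $1/(4N)$ in $[0,1/2]$, run the Small-Step Algorithm $\lceil\log_2(2/(\gamma\delta))\rceil$ times. Let $H$ be the set of all vectors returned.
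2. Estimate $c(w)$ for every $w\in H$ on a fresh sample. By Hoeffding's inequality, $O\big((\gamma\epsilon)^{-2}\log(|H|/(\gamma\delta))\big)$ examples make all the estimates accurate to within $\gamma\epsilon$, except with probability $\gamma\delta/2$.
3. If the largest estimate is at least $2\gamma$, output a vector attaining it and halt.

Suppose $\gamma\le\rho$, and consider the largest guess $\hat\eta\le\eta$. Since $1-2\hat\eta\ge\gamma$, Theorem 2 would apply if the true noise rate were $\hat\eta$. Samples of size $N$ with noise rates $\eta$ and $\hat\eta$ can be coupled so that they differ with probability at most $N(\eta-\hat\eta)\le1/4$. So each run with this guess succeeds with probability at least $1/2$. Hence $H$ contains a vector of error at most $\epsilon$, except with probability $\gamma\delta/2$.

Over all stages, the exceptional events have total probability at most $\sum_\gamma\gamma\delta=\delta$. Suppose that none occurs.

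- If $\gamma>\rho$, every estimate is at most $\rho+\gamma\epsilon<2\gamma$, so we do not halt.
- If $\gamma\le\rho$, a vector $w$ with the largest estimate has $c(w)\ge\rho(1-2\epsilon)-2\gamma\epsilon\ge\rho(1-4\epsilon)$. So $\mathrm{err}(w)\le2\epsilon$.
- If $\gamma\le\rho/4$, the largest estimate is at least $4\gamma(1-2\epsilon)-\gamma\epsilon\ge2\gamma$, so we halt.

Thus we halt at a stage with $\gamma>\rho/8$ and output a vector of error at most $2\epsilon$. Each stage takes time polynomial in $n$, $b$, $1/\epsilon$, $\log(1/\delta)$ and $1/\gamma$. □

If a bound $\eta_0$ is supplied, we run only the first stage with $\gamma\le1-2\eta_0$ and output the vector with the largest estimate. This gives the worst-case time bound in the Remark.

## 5 Proof of Lemma 1

Put $v=w^*-w$, $p=v\cdot z$ and $q=z^\top A^{-1}z\in(\frac14,1]$. By (4), $w^*-w'=v-sR(A')^{-1}z$. The three terms of the potential become

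$$\begin{aligned}
(w^*-w')^\top A'(w^*-w')&=v^\top Av+sp^2-2sRp+s^2R^2\,z^\top(A')^{-1}z,\\
\operatorname{tr}(\sigma^2A')&=\operatorname{tr}(\sigma^2A)+s\sigma^2|z|^2,\\
\ln\det(\sigma^2A')&=\ln\det(\sigma^2A)+\ln(1+sq).
\end{aligned}$$

Since $A'\succeq A/2$, we have $z^\top(A')^{-1}z\le2$. Since $|sq|\le1/2$, we have $\ln(1+sq)\ge sq-s^2q^2\ge sq-s^2R^2$. This proves (i) with

$$G(x)=p^2+\sigma^2|z|^2-2Rp-q.$$

For (ii), suppose $h_w(x)\ne\ell(x)$. Then $z$ is a positive multiple of $\ell(x)x$, so $w^*\cdot z\ge\sigma|z|$ by (1). Also $w\cdot z\le0$ by the definition of $z$. Hence $p\ge\sigma|z|\ge0$. On the other hand, (5) and (2) give $p^2\le v^\top Av\le\Phi(w,A)\le R^2$. Therefore

$$G(x)\ \le\ 2p\,(p-R)-q\ \le\ -\tfrac14.\qquad\square$$

This completes the proof of Theorem 1.

## 6 Discussion and Open Problems

Theorem 2 uses the data only through (1), and uses $R$ only through (3). So for any separation parameter $\sigma$ and known $\eta$, one run needs

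$$O\!\left(\frac{d^2\log^2(2/\sigma)}{\epsilon^2(1-2\eta)^2}\right)$$

examples. For $b$-bit points the numerator is $O(n^6b^2)$. The methods based on Forster transforms [DKT21, DTK23] take more work, but their sample size does not depend on $b$. Can an argument as short as the one above achieve this?

Our proof also relies on all labels being flipped at the same rate, since this is what makes the steps on correctly classified examples cancel. It would be interesting to know whether a similar update gives the guarantees of [DGT19, CKMY20] for Massart noise.

## Appendix: Learning via Statistical Queries

A statistical query [Kea93] returns $\mathbf E_D[f(x,\ell(x))]$ to within a specified tolerance, for an efficiently computable $f$ with values in $[-1,1]$. In this model we replace the random step by an estimate of its average.

Let $\alpha=\epsilon/(72R^2)$ and $N=\lceil1/\alpha^2\rceil$, and start from $(w,A)=(0,I)$. In each round, query $\mathrm{err}(w)$ with tolerance $\epsilon$. If the answer is at most $2\epsilon$, halt with error at most $3\epsilon$. Otherwise $\mathrm{err}(w)>\epsilon$. Let $m(x)$ be the indicator of $h_w(x)\ne\ell(x)$, and put $\mu=\mathbf E[m\,z]$ and $P=\mathbf E[m\,zz^\top]$. We obtain a vector $\tilde\mu$ and a symmetric matrix $\tilde P$ with

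$$|A^{-1/2}(\tilde\mu-\mu)|\le\alpha,\qquad\|A^{-1/2}(\tilde P-P)A^{-1/2}\|_F\le\alpha, \tag{7}$$

and set $A'=A+\alpha\tilde P$ and $w'=w+\alpha R(A')^{-1}\tilde\mu$.

*Progress.* Suppose $\Phi(w,A)\le R^2$. By (7), both $|A^{-1/2}\tilde\mu|$ and $\|A^{-1/2}\tilde PA^{-1/2}\|_F$ are at most $2$, so again $A/2\preceq A'\preceq2A$. Expand $\Phi$ as in Section 5, applying $\ln(1+t)\ge t-t^2$ to each eigenvalue of $\alpha A^{-1/2}\tilde PA^{-1/2}$. The increase in $\Phi$ is at most $\alpha\Lambda(\tilde\mu,\tilde P)+8R^2\alpha^2+4\alpha^2$, where

$$\Lambda(\mu,P)=v^\top Pv+\sigma^2\operatorname{tr}P-2R\,v\cdot\mu-\operatorname{tr}(A^{-1}P).$$

The function $\Lambda$ is linear and $\Lambda(z,zz^\top)=G(x)$, so Lemma 1(ii) gives $\Lambda(\mu,P)\le-\epsilon/4$. By (7),

$$\Lambda(\tilde\mu-\mu,\tilde P-P)\le\alpha\big(v^\top Av+\operatorname{tr}(\sigma^2A)+2R^2+d\big)\le5R^2\alpha,$$

where the last step uses $\lambda-\ln\lambda\ge\max(1,\lambda/2)$. So the increase in $\Phi$ is at most $-\alpha\epsilon/4+17R^2\alpha^2=-R^2\alpha^2$. By (2) and (3), the algorithm halts within $N$ rounds.

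*Obtaining (7).* Use Gaussian elimination to write $A^{-1}=L^\top\Delta L$ with $\Delta$ diagonal, and round the diagonal entries of $\Delta$ down to powers of $4$. This yields a rational matrix $B$ with $A^{-1}/4\preceq B^\top B\preceq A^{-1}$. Since $|Bz|\le1$, the entries of $B\mu$ and $BPB^\top$ are statistical queries. Ask them with tolerance $\alpha/(8d)$, once for each symmetric pair, and transform back. Since $\|A^{-1/2}B^{-1}\|\le2$, this gives (7) with $\alpha/2$ in place of $\alpha$.

Finally, round all entries to multiples of $2^{-N}\alpha/(2d)$. Since $A\succeq2^{-N}I$, this preserves (7). All numbers then have polynomial length, as in Section 3.

## References

[AL88] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[BFKV98] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

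[Byl94] T. Bylander. Learning linear threshold functions in the presence of classification noise. In *Proceedings of COLT*, pages 340–347, 1994.

[C+26] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

[CCG05] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

[CKMY20] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In *Proceedings of NeurIPS*, 2020. arXiv:2006.04787.

[Coh97] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In *Proceedings of FOCS*, pages 514–523, 1997.

[DCP08] M. Dredze, K. Crammer, and F. Pereira. Confidence-weighted linear classification. In *Proceedings of ICML*, 2008.

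[DGT19] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *Proceedings of NeurIPS*, 2019. arXiv:1906.10075.

[DKT21] I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *Proceedings of NeurIPS*, 2021. arXiv:2107.05582.

[DTK23] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *Proceedings of STOC*, 2023. arXiv:2212.03008.

[DV08] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114:101–114, 2008.

[G+26] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[HAK07] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

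[Kea93] M. Kearns. Efficient noise-tolerant learning from statistical queries. In *Proceedings of STOC*, pages 392–401, 1993.

[Kha79] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[LG23] T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *Proceedings of COLT*, 2023.
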